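# Offset-free constrained Model Predictive Control with LSTM models: set-point margins of optimal order under drifting disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an incrementally stable Long Short-Term Memory model with unmeasured state and hard input and output constraints. Its output is affected by a disturbance with amplitude at most $d_{\max}$ and increments at most $w$. The offset-free predictive controller of Schimperna and Magni requires slowly varying set-points that stay more than $2d_{\max}$ away from the output bounds. This paper gives a controller that needs only a margin proportional to $w$. Once feasible, it remains feasible under arbitrary set-point changes and is exponentially input-to-state stable. It requires a Lipschitz steady-state inverse and one equilibrium that keeps this margin for every value of the disturbance.

No causal controller can work with a margin below $w$. For small $w$, every margin above $w$ is achieved if the model is square, the steady-state inputs are unsaturated, and the linearizations have relative degree one and no real zero in $[1,\infty)$. For one-sided output bounds and every $w$, the controller matches any causal controller that drives the state to the target equilibrium, up to an arbitrarily small relaxation of the bounds.

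## I. Introduction

Model Predictive Control (MPC) is often chosen because a plant must operate close to a constraint. The usual way to remove steady-state errors is to add a disturbance to the model, estimate it, and shift the target accordingly [2], [3]. If the disturbance drifts, hard constraints force the set-point to keep some distance from the output bounds. This distance is called here the *margin*.

For Long Short-Term Memory (LSTM) models, Terzi et al. [4] gave weight conditions for incremental stability and designed a stabilizing MPC. Schimperna and Magni [1] added output constraints, drifting disturbances and varying set-points. Their main result, [1, Theorem 3], gives recursive feasibility, constraint satisfaction, input-to-state *practical* stability and convergence. It requires sufficiently small observer gains and set-point increments. It also requires a margin of $2d_{\max}$ plus further tightening terms, however slowly the disturbance moves. The authors identify conservatism as the main limitation of their method.

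Other works address neighbouring questions. Artificial references remove the restriction on set-point changes in nominal nonlinear MPC [5], [6]. Kuntz and Rawlings [7] prove stability of nonlinear offset-free MPC under small plant-model mismatch, using constraint back-offs at steady state. Köhler [8] treats large parametric uncertainty with soft state constraints. Ravasio et al. [9] design offset-free MPC for recurrent networks in velocity form, for constant references and perturbations. For linear systems, robust tightening is combined with disturbance rejection in [10] and with rate-bounded offsets in [11]. To our knowledge, none of these determines the margin that a nonlinear offset-free controller needs.

This paper studies that question for the disturbed LSTM model of [1, Theorem 3]. A different MPC is proposed, with three results. All assume a contracting model and a Lipschitz steady-state inverse.

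1. If the admissible equilibria satisfy an escape condition and the problem is initially feasible, the MPC is recursively feasible for all set-point sequences, exponentially input-to-state stable (ISS), and offset-free (Theorem 1). No small observer gain is needed.
2. The escape condition holds for every margin above $(1+\kappa)w$, with an explicit model constant $\kappa$, provided that some equilibrium keeps that margin for all disturbance values. A margin below $w$ is impossible. For small $w$, and under a condition that excludes real unstable zeros, the threshold is exactly $w$ (Theorem 2).
3. For one-sided bounds and every $w$, the escape condition is also necessary for any causal controller that reaches the target equilibrium with some slack in the bounds (Theorem 3).

In the benchmark of [1], $d_{\max}=0.1$ and $w=4.3\cdot10^{-5}$, so the scales $2d_{\max}$ and $w$ differ by a factor of more than 4000.

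Several ingredients are borrowed. Backup trajectories come from contingency MPC [12] and predictive safety filters [13]. The artificial reference and the argument for its convergence follow [5], [6]. Reducing a robust problem to an extreme scenario is familiar for monotone systems [14], although the model is not monotone here. The role of real zeros in sign-definite linear responses is known [15] and rests on a classical fact about polynomials [16]. The design element introduced here is the use of two disturbance rates. The predicted trajectory allows for an arbitrarily slow drift, while a backup trajectory from each of its states allows for the full rate $w$.

Section II describes the controller and Section III states the results. Section IV works out two examples and Section V concludes. Proofs are collected in the Appendix.

### A. Notation

For a vector $v$, $|v|$ is the maximum norm, $\|v\|$ is the Euclidean norm, and $\|v\|_Q^2=v^\top Qv$. Inequalities, minima and maxima of vectors are componentwise, and $\mathbf 1$ is the vector of ones. The closed unit ball of $|\cdot|$ is $\mathcal B$. A *box* is a product of closed, possibly unbounded, intervals. The projection $\Pi_{\mathcal A}$ onto a box $\mathcal A$ is nonexpansive in $|\cdot|$. Set $\operatorname{sat}(v,r)=\Pi_{r\mathcal B}(v)$ and $\mathcal A\ominus r=\{a:a+r\mathcal B\subseteq\mathcal A\}$.

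### B. Definitions

Let $\mathcal D=d_{\max}\mathcal B\subset\mathbb R^p$ and $0<w\le 2d_{\max}$.

*Definition (admissible disturbance).* A sequence $d_k$ is admissible if $d_k\in\mathcal D$ and $|d_{k+1}-d_k|\le w$ for all $k$.

This class contains the one in [1], where the increments are bounded in the Euclidean norm.

*Definition (tube).* For $d\in\mathcal D$ and $r\ge0$, let $\mathcal T(d,r)=(d+r\mathcal B)\cap\mathcal D$.

Checking one component at a time gives
$$\mathcal T(d',r')\subseteq\mathcal T(d,r)\ \text{ if }|d'-d|+r'\le r,\qquad \mathcal T(d,r+r')\subseteq\mathcal T(d,r)+r'\mathcal B. \tag{1}$$

## II. Problem formulation and control algorithm

The system under control is
$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k)+d_k, \tag{2}$$
where $d_k$ is admissible and only $y_k\in\mathbb R^p$ is measured. The constraints are $u_k\in\mathcal U=u_{\max}\mathcal B\subset\mathbb R^m$ and $y_k\in\mathcal Y$. The box $\mathcal Y$ has bounds $y_{\min}$ and $y_{\max}$, whose entries may be infinite. The set-point $y_k^0$ becomes known at time $k$.

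As in [1], the controller consists of an observer, a reference calculator and an MPC.

### A. LSTM model

The state is $x=(c,h)$ and the model is
$$\begin{aligned}
c^+&=\sigma(W_{\rm f}u+U_{\rm f}h+b_{\rm f})\circ c+\sigma(W_{\rm i}u+U_{\rm i}h+b_{\rm i})\circ\tanh(W_{\rm c}u+U_{\rm c}h+b_{\rm c}),\\
h^+&=\sigma(W_{\rm o}u+U_{\rm o}h+b_{\rm o})\circ\tanh c^+,\qquad g(x)=W_{\rm y}h+b_{\rm y},
\end{aligned}$$
where $\sigma$ is the sigmoid and $\circ$ is the componentwise product. Only the following properties are used.

**Assumption 1.** The map $f$ is continuously differentiable and $g$ is affine. The state evolves in a compact box $\mathcal X$ with nonempty interior and $f(\mathcal X,\mathcal U)\subseteq\mathcal X$. There are a norm $V$ and $\rho\in(0,1)$ such that, for $x,x'\in\mathcal X$ and $u\in\mathcal U$,
$$V\big(f(x,u)-f(x',u)\big)\le\rho V(x-x'),\qquad |g(x)-g(x')|\le V(x-x'). \tag{3}$$

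**Lemma 1.** An LSTM with $(W_{\rm c},U_{\rm c},b_{\rm c})\neq0$ that satisfies the weight condition of [4], that is [1, Assumption 2], satisfies Assumption 1.

*Proof:* See Appendix A.

### B. State and disturbance observer

Let $\hat x_0\in\mathcal X$, and let $e_0$ be a known bound on $V(x_0-\hat x_0)$. The observer is
$$\hat x_{k+1}=f(\hat x_k,u_k),\qquad \hat d_k=\Pi_{\mathcal D}\big(y_k-g(\hat x_k)\big). \tag{4}$$
The disturbance estimate thus has unit gain. Define
$$e_k=\rho^ke_0,\qquad w_k=w+2e_k,\qquad \mathcal Y_k=\mathcal Y\ominus e_k .$$
The sequence $w_k$ is nonincreasing and the sets $\mathcal Y_k$ are nondecreasing.

**Lemma 2.** Under Assumption 1, each of $V(x_k-\hat x_k)$, $|\hat d_k-d_k|$ and $|y_k-g(\hat x_k)-\hat d_k|$ is at most $e_k$. Moreover,
$$|\hat d_{k+1}-\hat d_k|\le|d_{k+1}-d_k|+2e_k\le w_k .$$

*Proof:* See Appendix A.

### C. Reference calculator

**Assumption 2.** On a compact box $\mathcal S\subset\mathbb R^p$ there is a Lipschitz map $s\mapsto(\bar x(s),\bar u(s))\in\mathcal X\times\mathcal U$ with
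$$f(\bar x(s),\bar u(s))=\bar x(s),\qquad g(\bar x(s))=s .$$

This is the property that [1, Lemma 4] obtains from an invertible Jacobian. Fix $L\ge1$ such that $V(\bar x(s)-\bar x(s'))\le L|s-s'|$.

The designer chooses a box $\mathcal Y_{\rm s}$ of permitted steady-state outputs. It determines the sets
$$\mathcal S(d)=\{s\in\mathcal S:s+d\in\mathcal Y_{\rm s}\},\qquad
\mathcal S_{\rm f}=\bigcap_{d\in\mathcal D}\mathcal S(d),\qquad
\mathcal Y^0=\{y\in\mathcal Y_{\rm s}:y-\mathcal D\subseteq\mathcal S\}.$$
A point of $\mathcal S_{\rm f}$ is called a *refuge*: its equilibrium is permitted for every disturbance value. The set $\mathcal Y^0$ contains the set-points that will be tracked without offset. The calculator returns the target
$$s_k^0=s^0(y_k^0,\hat d_k),\qquad s^0(y,d)=\Pi_{\mathcal S}\big(\Pi_{\mathcal Y_{\rm s}}(y)-d\big). \tag{5}$$
If $\mathcal S(d)$ is nonempty, then $s^0(y,d)\in\mathcal S(d)$. Indeed, projecting a point of one interval onto another interval that meets it does not leave the first interval. If $y\in\mathcal Y^0$, then $s^0(y,d)=y-d$.

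*Definition (escape).* Let $d\in\mathcal D$ and $s\in\mathcal S(d)$. An escape from $(s,d)$ with slack $\epsilon>0$ is an input sequence $v_j\in\mathcal U$ whose trajectory $z_0=\bar x(s)$, $z_{j+1}=f(z_j,v_j)$ satisfies
$$g(z_j)+\mathcal T\big(d,(j+1)w\big)\subseteq\mathcal Y\ominus\epsilon\quad\text{for all }j\ge0, \tag{6}$$
and converges to $\bar x(s_{\rm f})$ for some $s_{\rm f}\in\mathcal S_{\rm f}$.

The index $j+1$ appears because the disturbance moves once before the controller can react.

**Assumption 3 (escape condition).** The set $\mathcal S_{\rm f}$ is nonempty, and every pair $(s,d)$ with $d\in\mathcal D$ and $s\in\mathcal S(d)$ has an escape.

**Lemma 3.** Let Assumptions 1–3 hold. For every sufficiently small $\epsilon>0$ there is $M_0$ such that every such pair has an escape with slack $\epsilon$ and
$$V(z_j-\bar x(s_{\rm f}))\le\epsilon/8\quad\text{for } j\ge M_0 .$$

*Proof:* See Appendix B.

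**Remark 1.** Let $\mathcal Y'$ be a compact box of set-points lying more than $2d_{\max}$ inside $\mathcal Y$, as required in [1]. Take $\mathcal S=\mathcal Y'+\mathcal D$ and $\mathcal Y_{\rm s}=\mathcal Y'+2\mathcal D$. Then every $s\in\mathcal S$ is a refuge and the constant input $\bar u(s)$ is an escape. Assumption 3 therefore holds for every $w$, with $\mathcal Y^0=\mathcal Y'$.

### D. Robust MPC formulation

Take $\epsilon$ and $M_0$ from Lemma 3, positive definite matrices $Q$ and $R$, and $t>0$. Choose the horizons $N$ and $M$, the radius $\alpha$, the slow rate $\nu$ and the terminal weight $p_{\rm f}$ so that
$$\begin{gathered}
\alpha=\epsilon/4,\qquad N\ge M\ge M_0,\qquad \rho^M\le\tfrac12,\\
0<\nu\le\min\Big\{w,\ \frac{\alpha}{N},\ \frac{(1-\rho)\alpha}{L}\Big\},\qquad
\|x\|_Q^2\le p_{\rm f}(1-\rho^2)V(x)^2\ \ \text{for all }x .
\end{gathered} \tag{7}$$

Let $\mathcal Z_k(d,r)$ be the set of states $z_0\in\mathcal X$ that have a *backup*. A backup consists of inputs $v_0,\dots,v_{M-1}\in\mathcal U$ and a refuge $s_{\rm f}$ such that the trajectory $z_{j+1}=f(z_j,v_j)$ satisfies
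$$g(z_j)+\mathcal T(d,r+jw_k)\subseteq\mathcal Y_k,\qquad j=0,\dots,M-1, \tag{8a}$$
$$V(z_M-\bar x(s_{\rm f}))\le\alpha,\qquad s_{\rm f}+\mathcal D+\alpha\mathcal B\subseteq\mathcal Y_k. \tag{8b}$$
By (1) and the monotonicity of $w_k$ and $\mathcal Y_k$,
$$\mathcal Z_k(d,r)\subseteq\mathcal Z_{k'}(d',r')\quad\text{if }k'\ge k\text{ and }|d'-d|+r'\le r. \tag{9}$$

*Definition (FHOCP).* At time $k$, the Finite Horizon Optimal Control Problem is to minimize, over $u_{0|k},\dots,u_{N-1|k}\in\mathcal U$ and $s$, the cost
$$\sum_{i=0}^{N-1}\Big(\|x_{i|k}-\bar x(s)\|_Q^2+\|u_{i|k}-\bar u(s)\|_R^2\Big)+p_{\rm f}V(x_{N|k}-\bar x(s))^2+t\|s-s_k^0\|^2 \tag{10a}$$
subject to
$$x_{0|k}=\hat x_k,\qquad x_{i+1|k}=f(x_{i|k},u_{i|k}), \tag{10b}$$
$$x_{i|k}\in\mathcal Z_k\big(\hat d_k,\,w_k+(i-1)\nu\big),\qquad i=1,\dots,N, \tag{10c}$$
$$s\in\mathcal S(\hat d_k),\qquad V(x_{N|k}-\bar x(s))\le\alpha. \tag{10d}$$

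The backups are decision variables, and the inclusions in (8) are inequalities between the bounds of boxes. The FHOCP is thus a nonlinear program with $O(NM)$ variables, and no invariant set has to be computed. Its feasible set is compact, so a minimizer exists whenever it is feasible. The first input of a minimizer is applied.

**Lemma 4.** Let Assumptions 1–3 and (7) hold, and set $\bar e=\alpha/(2M+1)$.

(a) Suppose that some inputs in $\mathcal U$ generate a trajectory $z_0=\hat x_k,z_1,\dots$ with
$$g(z_i)+\mathcal T(\hat d_k,iw_k)\subseteq\mathcal Y_k\quad(i\ge1),\qquad V(z_i-\bar x(s_{\rm f}))\le\alpha\quad(i\ge M),$$
where $s_{\rm f}$ is a refuge with $s_{\rm f}+\mathcal D+\alpha\mathcal B\subseteq\mathcal Y_k$. Then the FHOCP is feasible at time $k$.

(b) Let $e_k\le\bar e$, $d\in\mathcal D$ and $s\in\mathcal S(d)$. Every $x\in\mathcal X$ with $V(x-\bar x(s))\le\alpha$ belongs to $\mathcal Z_k(d,w_k+(N-1)\nu)$.

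*Proof:* See Appendix C.

## III. Stability and offset-free results

### A. Recursive feasibility and stability analysis

Let $(\bar x_k,\bar u_k)$ be the equilibrium associated with $s^0(y_k^0,d_k)$, the target for the true disturbance.

**Theorem 1.** Let Assumptions 1–3 and (7) hold, and let the FHOCP be feasible at $k=0$. For every set-point sequence and every admissible disturbance:

1. the FHOCP is feasible at all times;
2. $u_k\in\mathcal U$ and $y_{k+1}\in\mathcal Y$ for all $k\ge0$;
3. there are $C>0$ and $\lambda\in(0,1)$, depending only on the model and the design, such that
$$V(x_k-\bar x_k)+|u_k-\bar u_k|\le C\lambda^k\big(V(x_0-\bar x_0)+e_0\big)+C\sum_{i=0}^{k-1}\lambda^{k-1-i}\big(|d_{i+1}-d_i|+|y^0_{i+1}-y^0_i|\big); \tag{11}$$
4. if the increments of $d_k$ and $y^0_k$ tend to zero and $y^0_k\in\mathcal Y^0$ for large $k$, then $y_k-y_k^0\to0$.

*Proof:* See Appendix D.

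In contrast to [1, Theorem 3], the set-point may jump arbitrarily, and the stability estimate has no additive constant. The signals in item 4 need not converge. A set-point outside $\mathcal Y^0$ is replaced by the permitted target (5).

### B. The offset-free margin

The next theorem shows how large $\mathcal Y_{\rm s}$ can be. Write $g(x)=C_{\rm y}x+b_{\rm y}$, and let $A(s)$ and $B(s)$ be the Jacobians of $f$ at $(\bar x(s),\bar u(s))$. Define
$$P_s(q)=C_{\rm y}\big(I-qA(s)\big)^{-1}B(s),\qquad \kappa=\frac{\rho L}{1-\rho}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $s_{\rm f}+\mathcal D\subseteq\mathcal Y\ominus\eta$ for some $s_{\rm f}\in\mathcal S$ and $\eta>0$. Let $\mathcal Y_{\rm s}=\mathcal Y\ominus\mu$ with $0<\mu\le\eta$.

(a) If $\mu>(1+\kappa)w$, then Assumption 3 holds. In Lemma 3 one can take
$$\epsilon=\tfrac12\big(\mu-(1+\kappa)w\big),\qquad M_0\le C_0\big(1+\log(\eta/\epsilon)\big),$$
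where $C_0$ depends only on $\rho$, $L$ and $\operatorname{diam}(\mathcal S)/\eta$.

(b) Suppose that $m=p$, that $\bar u(s)\in\operatorname{int}\mathcal U$ for all $s\in\mathcal S$, and that
$$\det P_s(q)\ne0\qquad\text{for all }q\in[0,1],\ s\in\mathcal S. \tag{12}$$
Then there is $\bar w>0$, independent of $\mu$, such that Assumption 3 holds whenever $w\le\bar w$ and $\mu>w$.

(c) Suppose that a causal controller keeps $y_k\in\mathcal Y$, $k\ge1$, for all admissible disturbances from a given initial condition. If it achieves $y_k\to y^0$ for all those that are eventually constant, then $y^0\in\mathcal Y\ominus w$.

*Proof:* See Appendix E.

Together with Theorem 1, parts (a) and (c) show that the least margin is of order $w$. Under the hypotheses of (b), the threshold is exactly $w$. Among the set-points with $y^0-\mathcal D\subseteq\mathcal S$, those more than $w$ inside $\mathcal Y$ can be tracked by the MPC, and those less than $w$ inside cannot be tracked safely by any causal controller.

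**Remark 2.** At $q=1$, condition (12) is the Jacobian condition of [1]. At $q=0$, it says that the relative degree is one. In between, it excludes real transmission zeros in $(1,\infty)$. Negative and complex unstable zeros are allowed. The escape does not try to cancel the disturbance: it overreacts and moves every output away from danger at once.

### C. Optimality for one-sided bounds

*Definition (regulation).* A causal controller *regulates $y^0$ within $\mathcal Y'$* from $(x_0,d_0)$ if, for every admissible disturbance starting at $d_0$:

- $u_k\in\mathcal U$ and $y_{k+1}\in\mathcal Y'$ for all $k\ge0$;
- $x_k\to\bar x(y^0-d_\infty)$ whenever $d_k$ is eventually equal to a constant $d_\infty$.

Convergence of the state is also part of the conclusion of [1, Theorem 3]. The controller in this definition is deterministic, but it may know $x_0$ and have unlimited memory.

Suppose now that each output is bounded on at most one side. After changes of sign, all entries of $y_{\min}$ are $-\infty$.

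**Theorem 3.** Let $\mathcal Y=\{y\le y_{\max}\}$ and let $[y^-,y^+]$ be a compact box of set-points. Let Assumptions 1 and 2 hold with $\mathcal S=[y^-,y^+]+\mathcal D$, and set $\mathcal Y_{\rm s}=\{y\le y^+\}$. For every $w$, the following are equivalent.

1. For some $\epsilon'>0$, each $y^0\in[y^-,y^+]$ is regulated within $\mathcal Y\ominus\epsilon'$ by some causal controller from some initial condition.
2. Assumption 3 holds.

Moreover, if one of the controllers in item 1 starts from $(x_0,d_0)$, then the FHOCP with $\hat x_0=x_0$ and $e_0=0$ is feasible at $k=0$, provided that $\epsilon$ is small enough and $M$ is then large enough.

*Proof:* See Appendix F.

A single MPC therefore serves all these set-points. When the initial state is known, it also loses no initial condition.

**Remark 3.** For $p=1$ and a single set-point, Theorem 3 identifies the infimum of the bounds $y_{\max}$ under which regulation is possible:
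$$y_{\max}^*=\sup_{d\in\mathcal D}\ \inf_{v}\ \sup_{j\ge0}\Big[g(z_j)+\min\{d+(j+1)w,\ d_{\max}\}\Big]. \tag{13}$$
The infimum is over input sequences in $\mathcal U$ that steer $z_0=\bar x(y^0-d)$ asymptotically to $\bar x(y^0-d_{\max})$. The feedback problem thus reduces to a family of open-loop problems.

## IV. Examples

### A. An LSTM with margin exactly $w$

Take one neuron, $W_{\rm c}=W_{\rm y}=1$, all other weights zero, and $\mathcal U=[-1,1]$:
$$c^+=\tfrac12c+\tfrac12\tanh u,\qquad h^+=\tfrac12\tanh c^+,\qquad g(x)=h .$$
Assumption 1 holds with $\mathcal X=[-1,1]^2$, $V=|c|+|h|$ and $\rho=3/4$. On $\mathcal S=[-0.3,0.3]$, the equilibria are
$$\bar h=s,\qquad \bar c=\operatorname{artanh}2s,\qquad \bar u=\operatorname{artanh}\bar c\in\operatorname{int}\mathcal U,$$
and one can take $L=4.125$.

Let $d_{\max}=0.1$ and $\mathcal Y=[-0.2,0.2]$. The margin required in [1] excludes every set-point.

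Theorem 2 applies with $s_{\rm f}=0$ and $\eta=0.1$. Part (a) allows every margin in $(13.375\,w,\ 0.1]$. Moreover,
$$P_s(q)=\frac{\operatorname{sech}^2\bar c\ \operatorname{sech}^2\bar u}{4(1-q/2)}>0\qquad\text{for }q\in[0,1].$$
Hence, for small $w$, every set-point with $|y^0|<0.2-w$ can be tracked safely, and none with $|y^0|>0.2-w$ can.

### B. The effect of a real unstable zero

Let $0<q<1$ and consider the linear model
$$x^+=(u,x_{(1)}),\qquad g(x)=\frac{x_{(2)}-qx_{(1)}}{1-q},$$
with $u_{\max}\ge|y^0|+3d_{\max}$. It has unit static gain and a zero at $1/q$. Its state matrix is nilpotent, so Assumption 1 holds in a weighted norm. For an upper output bound,
$$y^*_{\max}-y^0=(1-q)\sum_{j\ge1}q^{j-1}\min\{(j+1)w,\ 2d_{\max}\}. \tag{14}$$

To prove this, fix $d$ and put
$$s=y^0-d,\qquad b_j=\min\{(j+1)w,\ d_{\max}-d\},\qquad \mu_d=(1-q)\sum_{j\ge1}q^{j-1}b_j .$$
The bracket in (13) equals $y^0+(g(z_j)-s)+b_j$. For every bounded input, telescoping gives $\sum_{j\ge1}q^{j-1}(g(z_j)-s)=0$. The supremum over $j$ is therefore at least $y^0+\mu_d$.

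Conversely, the inputs
$$v_j=s+(1-q)\sum_{l\ge0}q^l(\mu_d-b_{j+2+l})$$
belong to $\mathcal U$ and give $g(z_j)-s=\mu_d-b_j$ for $j\ge1$. Also $b_0\le\mu_d$. These inputs are eventually constant. A slow ramp from that constant down to $y^0-d_{\max}$ increases the supremum by an arbitrarily small amount. Finally, $\mu_d$ is largest at $d=-d_{\max}$, which proves (14).

For small $w$, the margin (14) is asymptotic to $\big(1+\frac1{1-q}\big)w$. Thus (12) cannot be dropped from Theorem 2(b), and the constant in Theorem 2(a) must depend on the model.

## V. Conclusion

For a contracting LSTM with a Lipschitz steady-state inverse and a suitable refuge, the margin needed for constrained offset-free control is governed by the rate of the disturbance. The proposed MPC attains the optimal order. It also attains the exact threshold in two cases: one-sided bounds, and slow disturbances under the hypotheses of Theorem 2(b).

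Some limitations remain.

- With two-sided bounds and a real unstable zero, or with large $w$, the exact threshold is not determined.
- A refuge requires two-sided bounds to be more than $2d_{\max}$ apart, against more than $4d_{\max}$ in [1].
- The FHOCP is larger than that of [1] and is assumed to be solved globally. The constants in (11) deteriorate as the slack tends to zero.
- The results concern system (2). They cover a physical plant only when its deviation from the model is an admissible disturbance.

## Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The following result is taken from [4] and restated as [1, Theorem 1]. The weight condition says that a nonnegative $2\times2$ matrix $A_\delta$, built from the weights, has spectral radius below one. Under this condition there is a compact invariant box $\mathcal X$ on which two trajectories with equal inputs satisfy
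$$\Delta^+\le A_\delta\Delta,\qquad \Delta=\big(\|c-c'\|,\ \|h-h'\|\big)^\top .$$
That box has nonempty interior when $(W_{\rm c},U_{\rm c},b_{\rm c})\ne0$.

Choose $\rho<1$ larger than the spectral radius of $A_\delta$. The row vector $\ell=\mathbf 1^\top(I-A_\delta/\rho)^{-1}$ is positive, and $\ell A_\delta\le\rho\ell$. Hence $V(c,h)=\ell_{(1)}\|c\|+\ell_{(2)}\|h\|$ satisfies the first inequality in (3). A sufficiently large multiple of it satisfies both. ∎

*Lemma 2.* By (3), $V(x_k-\hat x_k)\le e_k$. Hence $y_k-g(\hat x_k)$ is within $e_k$ of $d_k\in\mathcal D$. Projection onto $\mathcal D$ moves it by at most $e_k$ and does not increase its distance from $d_k$. The bound on the increments follows from the triangle inequality. ∎

### B. Proof of Lemma 3

The set of pairs $(s,d)$ with $d\in\mathcal D$ and $s\in\mathcal S(d)$ is compact. Consider an escape from $(s,d)$ with slack $2\epsilon'$, and another pair $(s',d')$ with
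$$L|s-s'|+|d-d'|\le\epsilon'.$$
Apply the same inputs from $\bar x(s')$. By (3), the two trajectories differ in $V$ by at most $\rho^jL|s-s'|$. By (1), $\mathcal T(d',r)\subseteq\mathcal T(d,r)+|d-d'|\mathcal B$.

These inputs are therefore an escape from $(s',d')$ with slack $\epsilon'$, and convergence to the refuge is uniform over such pairs. A finite subcover gives a common slack. For every $\epsilon$ below that slack, it also gives a common $M_0$. ∎

### C. Proof of Lemma 4

(a) Use the first $N$ inputs of the given sequence and $s=s_{\rm f}$. Constraint (10d) holds because $s_{\rm f}\in\mathcal S(\hat d_k)$ and $N\ge M$. For $i\ge1$, the tail $z_i,\dots,z_{i+M}$ is a backup for $z_i$, since $\nu\le w_k$ gives
$$w_k+(i-1)\nu+jw_k\le(i+j)w_k .$$

(b) Take the escape from $(s,d)$ given by Lemma 3 and apply its inputs from $x$. The resulting trajectory $z'_j$ satisfies $V(z'_j-z_j)\le\rho^j\alpha$. For $j\le M-1$, (1) gives
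$$\mathcal T\big(d,\,w_k+(N-1)\nu+jw_k\big)\subseteq\mathcal T\big(d,(j+1)w\big)+(N\nu+2Me_k)\mathcal B .$$
Since $\alpha+N\nu+(2M+1)e_k\le3\alpha<\epsilon$, (6) implies (8a). Next,
$$V(z'_M-\bar x(s_{\rm f}))\le\epsilon/8+\rho^M\alpha\le\alpha .$$
For large $j$ the tube in (6) equals $\mathcal D$. Passing to the limit gives $s_{\rm f}+\mathcal D\subseteq\mathcal Y\ominus\epsilon$. Since $\alpha+e_k\le\epsilon$, (8b) holds as well. ∎

### D. Proof of Theorem 1

**Part 1: feasibility and constraints.** Suppose that the FHOCP is feasible at time $k$. By (10c),
$$\hat x_{k+1}=x^*_{1|k}\in\mathcal Z_k(\hat d_k,w_k).$$
Extend its backup by the constant input $\bar u(s_{\rm f})$. For $j\ge M$, (3) gives $V(z_j-\bar x(s_{\rm f}))\le\alpha$, so $g(z_j)+\mathcal D\subseteq\mathcal Y_k$ by (8b). Together with (8a), this yields
$$g(z_j)+\mathcal T\big(\hat d_k,(j+1)w_k\big)\subseteq\mathcal Y_k\qquad\text{for all }j\ge0 .$$
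Lemma 2 and (1) give $\mathcal T(\hat d_{k+1},jw_{k+1})\subseteq\mathcal T(\hat d_k,(j+1)w_k)$. Hence Lemma 4(a) applies at time $k+1$, and item 1 follows by induction.

The case $j=0$ gives $g(\hat x_{k+1})+\hat d_{k+1}\in\mathcal Y_k$. By Lemma 2, $y_{k+1}$ is within $e_k$ of this point, so $y_{k+1}\in\mathcal Y$. The input constraint is part of the FHOCP. This proves item 2.

**Part 2: bounds on the optimal cost.** Let $J_k$ be the optimal cost and $s^*$ the optimal value of $s$. By compactness, (10a) is bounded by a constant $J_{\max}$. Below, $C$ denotes constants that depend only on the model and the design.

The first stage term and the last term of (10a), together with Assumption 2, give
$$V(\hat x_k-\bar x(s_k^0))+|u_k-\bar u(s_k^0)|\le C\sqrt{J_k}. \tag{15}$$

Let $e_k\le\bar e$, $s\in\mathcal S(\hat d_k)$ and $V(\hat x_k-\bar x(s))\le\alpha$. The constant input $\bar u(s)$ keeps the state within $\alpha$ of $\bar x(s)$. It is therefore feasible, by Lemma 4(b) and (9). The condition on $p_{\rm f}$ in (7) gives
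$$J_k\le p_{\rm f}V(\hat x_k-\bar x(s))^2+t\|s-s_k^0\|^2. \tag{16}$$
Use (16) with $s=s_k^0$ when it applies. When it does not, either $e_k>\bar e$ or $V(\hat x_k-\bar x(s_k^0))>\alpha$, and $J_k\le J_{\max}$ can be used instead. In all cases,
$$\sqrt{J_k}\le C\big(V(\hat x_k-\bar x(s_k^0))+e_k\big). \tag{17}$$

Next, assume $e_k\le\bar e$ and put $a=V(\hat x_k-\bar x(s^*))$ and $b=\|s^*-s_k^0\|$. Fix $\theta\in(0,1]$ such that
$$\theta L\operatorname{diam}\mathcal S\le\alpha/2,\qquad 4p_{\rm f}L^2\theta\le t,$$
where the diameter is Euclidean. If $a>\alpha/2$, then $J_k\le4J_{\max}a^2/\alpha^2$. Otherwise, apply (16) to the point $s^*+\theta(s_k^0-s^*)$ of the convex set $\mathcal S(\hat d_k)$:
$$J_k\le p_{\rm f}(a+\theta Lb)^2+t(1-\theta)^2b^2\le2p_{\rm f}a^2+(1-\theta/2)\,tb^2 .$$
Since $tb^2\le J_k$, it follows that $J_k\le4p_{\rm f}a^2/\theta$. By equivalence of norms, there is $\lambda\in(\rho,1)$ such that
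$$\|\hat x_k-\bar x(s^*)\|_Q^2\ge(1-\lambda^2)J_k\qquad\text{whenever }e_k\le\bar e. \tag{18}$$

**Part 3: decrease of the cost.** Put $\delta_k=|\hat d_{k+1}-\hat d_k|$. We show that, for every $k$,
$$\sqrt{J_{k+1}}\le\lambda\sqrt{J_k}+C\big(\delta_k+|y^0_{k+1}-y^0_k|+e_k\big). \tag{19}$$
If $\delta_k>\nu$ or $e_k>\bar e$, this follows from $J_{k+1}\le J_{\max}$.

Otherwise, shift the optimal inputs and append $\bar u(s^*)$. As the new artificial reference take
$$s'=s^0(s^*+\hat d_k,\ \hat d_{k+1})\in\mathcal S(\hat d_{k+1}),$$
which satisfies $|s'-s^*|\le\delta_k$. For $i=1,\dots,N-1$, (9) gives
$$x^*_{i+1|k}\in\mathcal Z_k(\hat d_k,w_k+i\nu)\subseteq\mathcal Z_{k+1}\big(\hat d_{k+1},w_{k+1}+(i-1)\nu\big).$$
The new terminal state is within $\rho\alpha+L\nu\le\alpha$ of $\bar x(s')$. It thus satisfies (10d), and it satisfies (10c) by Lemma 4(b). The candidate is feasible.

If its cost is evaluated with $s^*$ and $s_k^0$, then (7) and (18) bound it by
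$$J_k-\|\hat x_k-\bar x(s^*)\|_Q^2\le\lambda^2J_k .$$
The square root of (10a) is a norm of the stacked deviations. Replacing $(s^*,s_k^0)$ by $(s',s^0_{k+1})$ therefore changes it by at most $C(|s'-s^*|+|s^0_{k+1}-s^0_k|)$. By (5), $|s^0_{k+1}-s^0_k|\le|y^0_{k+1}-y^0_k|+\delta_k$. This proves (19).

**Part 4: ISS and zero offset.** By Lemma 2, $\delta_k\le|d_{k+1}-d_k|+2e_k$. Iterate (19), using
$$\sum_{i<k}\lambda^{k-1-i}\rho^i\le\frac{\lambda^k}{\lambda-\rho},$$
and apply (15) and (17). Replacing $\hat x_k$ and $\hat d_k$ by $x_k$ and $d_k$ adds at most $Ce_k$. This gives (11).

If $y_k^0\in\mathcal Y^0$, then $g(\bar x_k)+d_k=y_k^0$, so $|y_k-y_k^0|\le V(x_k-\bar x_k)$. The right-hand side of (11) tends to zero when the increments do. This proves item 4. ∎

### E. Proof of Theorem 2

Since $\mu\le\eta$, the point $s_{\rm f}$ is a refuge. Fix $d\in\mathcal D$ and $s\in\mathcal S(d)$.

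**Part 1: two preliminary facts.** Scalar inequalities below refer to one component in which $s\ge s_{\rm f}$. Components with $s<s_{\rm f}$ are symmetric. Condition (6) holds in that component if
$$s_{\rm f}-\eta+\epsilon\ \le\ g(z_j)\ \le\ \max\{s+\mu-(j+1)w,\ s_{\rm f}+\eta\}-\epsilon. \tag{20}$$
Indeed, the lower inequality gives $g(z_j)-d_{\max}\ge y_{\min}+\epsilon$. The two alternatives in the upper inequality give, respectively,
$$g(z_j)+d+(j+1)w\le y_{\max}-\epsilon\qquad\text{and}\qquad g(z_j)+d_{\max}\le y_{\max}-\epsilon .$$

Next, consider a moving reference
$$s_j=s+\operatorname{sat}(s_{\rm f}-s,\ r_j)\in\mathcal S,$$
with $r_j$ nondecreasing, and the inputs $v_j=\bar u(s_{j+1})$. The lag $\ell_j=V(z_j-\bar x(s_j))$ satisfies
$$|g(z_j)-s_j|\le\ell_j,\qquad \ell_{j+1}\le\rho\big(\ell_j+L(r_{j+1}-r_j)\big). \tag{21}$$
Note that $\rho(\kappa+L)=\kappa$. Once $s_j=s_{\rm f}$, the lag decays geometrically.

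**Part 2: proof of (a).** Let $\epsilon$ be as in the statement and $\bar\omega=\max\{w,\eta/(2\kappa)\}$. Set $r_0=0$ and
$$D_j=r_j-jw,\qquad \omega_j=\min\Big\{\bar\omega,\ w+\frac{\epsilon+D_{j-1}}{\kappa}\Big\},\qquad r_j=r_{j-1}+\omega_j .$$
By induction, $\omega_j\ge w$, and both $D_j$ and $\omega_j$ are nondecreasing. Since $\ell_0=0$, (21) gives $\ell_j\le\kappa\omega_j$ for $j\ge1$. Hence, for all $j$,
$$\ell_j\le\kappa w+\epsilon+D_j,\qquad \ell_j\le\kappa\bar\omega\le\eta-\epsilon .$$
The last inequality uses $\kappa w+2\epsilon\le\mu\le\eta$.

In the component considered, $s_j=\max\{s-jw-D_j,\ s_{\rm f}\}$. Therefore
$$s_{\rm f}-\eta+\epsilon\le g(z_j)\le\max\{s-jw+\kappa w+\epsilon,\ s_{\rm f}+\eta-\epsilon\}.$$
This is (20), because $\mu=(1+\kappa)w+2\epsilon$.

Until $\omega_j$ reaches $\bar\omega$, one has $\epsilon+D_j=(1+1/\kappa)^j\epsilon$. This phase lasts $O(1+\log(\eta/\epsilon))$ steps. The reference then reaches $s_{\rm f}$ within $1+2\kappa\operatorname{diam}(\mathcal S)/\eta$ further steps. Finally, the lag falls from at most $\eta$ to $\epsilon/8$ in $O(1+\log(\eta/\epsilon))$ steps. This proves (a).

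**Part 3: a sign-definite linear response.** Assume the hypotheses of (b). Fix $s^\circ\in\mathcal S$ and write $A$, $B$, $P$ for the matrices at $s^\circ$. By (3), the norm of $\partial f/\partial x$ induced by $V$ is at most $\rho$ in the interior of $\mathcal X$, and by continuity on all of $\mathcal X$. Hence $P$ has no pole in the closed unit disc.

The rational function $\det P$ has finitely many zeros in that disc, and by (12) none is a nonnegative real number. For each such zero $\zeta$, choose an integer $n\ge1$ with $\operatorname{Re}\zeta^n\le0$. The polynomial
$$q^{2n}-2\operatorname{Re}(\zeta^n)\,q^n+|\zeta|^{2n}$$
vanishes at $\zeta$, has nonnegative coefficients, and has a positive constant term. Let $F$ be the product of these polynomials, counted with multiplicity and normalized so that $F(1)=1$. If there are no zeros, let $F=1$. Put $\beta=F(0)\in(0,1]$.

The matrix $P^{-1}F$ has no pole in the closed unit disc. Define real matrices by
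$$\sum_{j\ge0}U_jq^j=\frac{P(q)^{-1}F(q)}{1-q},\qquad X_0=0,\qquad X_{j+1}=AX_j+BU_j .$$
Then $U_j\to P(1)^{-1}$ and $X_j\to X_\infty=(I-A)^{-1}BP(1)^{-1}$, both exponentially. Moreover,
$$\sum_{j\ge0}C_{\rm y}X_{j+1}q^j=\frac{F(q)}{1-q}\,I .$$
The coefficients on the right are partial sums of those of $F$. Thus
$$C_{\rm y}X_j=\beta_jI,\qquad \beta\le\beta_j\le1\qquad(j\ge1). \tag{22}$$
Since the convergence of $X_j$ is exponential, there is $T\ge1$ such that, with $K=(T+1+\kappa)/\beta$,
$$V\big((X_T-X_\infty)\delta\big)\le\frac{|\delta|}{3K}\qquad\text{for all }\delta\in\mathbb R^p. \tag{23}$$

**Part 4: proof of (b).** Starting from $z_0=\bar x(s)$, apply $v_j=\bar u(s)+U_j\delta$ for $j<T$. For $s$ near $s^\circ$ and small $\delta$, these inputs belong to $\mathcal U$. The derivative of $z_j$ with respect to $\delta$ is continuous in $(s,\delta)$ and equals $X_j$ at $(s^\circ,0)$.

Since $P(1)$ is invertible, the implicit function theorem shows that the continuous map $\bar x$ agrees near $s^\circ$ with a $C^1$ map whose derivative at $s^\circ$ is $X_\infty$.

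Hence there are a neighbourhood of $s^\circ$ and $w^\circ>0$ with the following property. If $s$ is in that neighbourhood, $w\le w^\circ$, $|\delta|\le Kw$ and $s+\delta\in\mathcal S$, then
$$V\big(z_j-\bar x(s)-X_j\delta\big)\le w/3\quad(j\le T),\qquad V\big(\bar x(s+\delta)-\bar x(s)-X_\infty\delta\big)\le w/3 .$$
Reduce $w^\circ$ so that $(K+1)w^\circ\le\eta/2$, and take $\delta=\operatorname{sat}(s_{\rm f}-s,Kw)$. By (22) and (23),
$$|g(z_j)-s-\beta_j\delta|\le w\quad(1\le j\le T),\qquad V\big(z_T-\bar x(s+\delta)\big)\le w. \tag{24}$$
From time $T$ on, use the moving reference of Part 1 with $r_j=(K+j-T)w$, so that $s_T=s+\delta$.

We claim that, in a component with $s\ge s_{\rm f}$,
$$s_{\rm f}-\eta/2\le g(z_j)\le\max\{s-jw,\ s_{\rm f}+\eta/2\}\qquad\text{for all }j\ge0. \tag{25}$$
This is clear for $j=0$. There are three other cases.

- Let $1\le j\le T$ and $s-s_{\rm f}\ge Kw$. Then (24) gives $s_{\rm f}-w\le g(z_j)\le s-\beta Kw+w\le s-jw$.
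- Let $1\le j\le T$ and $s-s_{\rm f}<Kw$. Then (24) gives $|g(z_j)-s_{\rm f}|\le(K+1)w\le\eta/2$.
- Let $j\ge T$. By (21) and (24), $\ell_j\le(1+\kappa)w\le\eta/2$. Also $s_j=\max\{s-(K+j-T)w,\ s_{\rm f}\}$ and $K-T\ge1+\kappa$. These facts give (25).

Inequality (25) implies (20) with $\epsilon=\min\{\mu-w,\eta/2\}>0$, and $z_j\to\bar x(s_{\rm f})$. The inputs are therefore an escape.

Finitely many of the neighbourhoods cover $\mathcal S$. The least of the corresponding values $w^\circ$ serves as $\bar w$, and it does not depend on $\mu$.

**Part 5: proof of (c).** Let the disturbance move to $-d_{\max}\mathbf 1$ and remain there. Then $y_k\to y^0$. At an arbitrarily late time $k$, increase one component of $d_k$ by $w$. This is admissible because $w\le2d_{\max}$. By causality $x_k$ is unchanged, so that component of $y_k$ increases by $w$.

Letting $k\to\infty$ gives $y^0+w\mathbf 1\le y_{\max}$. The lower bound follows by symmetry. ∎

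### F. Proof of Theorem 3

Here $[y^-,y^+]\subseteq\mathcal Y^0$, and $y^0-d_{\max}\mathbf 1$ is a refuge for each $y^0\in[y^-,y^+]$.

**Item 2 implies item 1.** By Lemma 3, Assumption 3 remains true for $\mathcal Y\ominus\epsilon'$ when $\epsilon'$ is small. Design the MPC for this smaller box and start it at $\hat x_0=x_0=\bar x(y^0-d_0)$ with $e_0=0$. The constant input is feasible by Lemma 4(b) and (9). Theorem 1 then gives regulation.

**Item 1 implies item 2.** Let $d\in\mathcal D$ and $s\in\mathcal S(d)$. Define
$$y^0=\max\{y^-,\ s+d\},\qquad d'=y^0-s .$$
Then $y^0\in[y^-,y^+]$. Since $s\ge y^--d_{\max}\mathbf 1$, one also has $d\le d'\le d_{\max}\mathbf 1$.

Take a controller that regulates $y^0$, and let the disturbance move to $d'$ and remain there. Then $x_k\to\bar x(s)$. Choose $k$ such that $d_{k-1}=d'$ and $V(x_k-\bar x(s))\le\epsilon'/2$. From time $k$ on, replace the disturbance by
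$$d_{k+j}=\min\{d'+(j+1)w\mathbf 1,\ d_{\max}\mathbf 1\}.$$
This sequence is admissible and eventually constant, and by causality it leaves $x_k$ unchanged. The resulting closed-loop trajectory satisfies
$$g(x_{k+j})+d_{k+j}\le y_{\max}-\epsilon'\mathbf 1,\qquad x_{k+j}\to\bar x(y^0-d_{\max}\mathbf 1).$$

Apply the same inputs from $z_0=\bar x(s)$. By (3), $V(z_j-x_{k+j})\le\rho^j\epsilon'/2$. Since $d\le d'$, every point of $\mathcal T(d,(j+1)w)$ is at most $d_{k+j}$. As $\mathcal Y$ has only upper bounds, (6) holds with slack $\epsilon'/2$. The trajectory converges to the equilibrium of a refuge, so these inputs are an escape.

**Initial feasibility.** Run the given controller from $(x_0,d_0)$ against the disturbance
$$d_i=\min\{d_0+iw\mathbf 1,\ d_{\max}\mathbf 1\}.$$
Its trajectory satisfies $g(x_i)+\mathcal T(d_0,iw)\subseteq\mathcal Y\ominus\epsilon'$ for $i\ge1$, and it converges to $\bar x(s_{\rm f})$ with $s_{\rm f}=y^0-d_{\max}\mathbf 1$. In the limit, $s_{\rm f}+\mathcal D\subseteq\mathcal Y\ominus\epsilon'$.

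Take $\epsilon$ so small that $\alpha\le\epsilon'$. Then take $M$ so large that $V(x_i-\bar x(s_{\rm f}))\le\alpha$ for all $i\ge M$. Since $e_0=0$ gives $\hat d_0=d_0$, $w_0=w$ and $\mathcal Y_0=\mathcal Y$, Lemma 4(a) applies at $k=0$. ∎
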